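\documentclass[runningheads]{llncs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\begin{document}

\title{A Short Analysis of Dynamic Run-Out Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider a seller who offers $K$ units of a perishable good, at posted prices, to $N\ge K$ customers who arrive one at a time with i.i.d.\ valuations. Ekbatani (2026) proved that, for exponential valuations and fixed $K$, Dynamic Run-Out Pricing (DROP) earns within $o(N^{-\alpha})$ of the optimal online revenue for every $\alpha<1$.

We give a short, elementary proof of a sharper statement. For exponential valuations with mean one, DROP earns exactly $\frac KN\log N!-\log K!$ in expectation, and its optimality gap lies between $K/(eN)$ and $eK^2/N$. The proof rests on a one-parameter family of functions that reduces the comparison of the two policies to a comparison of two scalar sequences.

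The same argument covers Ekbatani's theorem for Pareto valuations with shape $\beta>1$. For fixed $K$, it bounds the gap of the tail-aware policy TA-DROP by $O(N^{1/\beta-1}\log N)$.
\end{abstract}

\section{Introduction}
A seller with a few units and many prospective buyers must weigh each sale against the chance of a better one later. Dynamic programming settles this trade-off exactly, but its prices are defined only through a recursion. A natural shortcut is the run-out rule: with $k$ units and $n$ customers left, post the price that sells with probability $k/n$.

\citet{Ekbatani} calls this rule DROP and shows that it loses very little. The main theorem of that paper (Theorem~2 there) concerns exponential valuations and a fixed inventory. It says that the additive gap between DROP and the optimal online policy is $o(N^{-\alpha})$ for every $\alpha<1$. The proof estimates each of the two revenues by an induction on the inventory, which carries an asymptotic error term from one level to the next. It uses six auxiliary lemmas, including a binomially weighted Stirling formula and separate arguments for the sign, the convergence and the rate of a nonlinear error recursion.

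Our proof has no error recursion. It starts from the observation that a step of DROP maps a continuation value of the form
\[
 k\longmapsto kt-\log k!
\]
to another of the same form, changing only the number $t$. A step of any other policy is also bounded above by a function of this form. We can therefore treat all inventory levels at once and follow a single number through time. For Pareto valuations, the functions $k\mapsto C_kt$, with suitable constants $C_k$, play the same role.

\subsection{Literature Review}
\citet{GvR} study the problem with Poisson arrivals in continuous time and solve it in closed form for exponential demand. Their value function is the logarithm of a truncated exponential series, and keeping only the last term of that series gives a function of the form above. For constant-elasticity demand in the same model, \citet{McAfee} find a value function that is the product of an inventory factor and a time factor. Our Pareto family is borrowed from that product form.

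\citet{AR26} prove first- and second-order optimality of a dynamic run-out policy in continuous time, for scarce inventory and valuations in the Gumbel domain of attraction. \citet{AR25} introduce generalized run-out policies for the other two extreme-value domains. In discrete time, \citet{KM} determine the asymptotic competitive ratios of the optimal rule and the run-out rule for the related multi-unit prophet problem. When inventory grows in proportion to the market, \citet{WW} prove constant regret for re-solving the fluid model, under regularity and nondegeneracy conditions.

The closest work is \citet{Ekbatani}, which contains the only earlier proofs we know of the rates considered here. From it we take the model, both policies, the three convergence theorems to be reproved, and the limiting expressions that suggest our two families. We use none of its lemmas.

Our tools are standard. Bounding a value function by an explicit supersolution is the usual verification argument of dynamic programming; see \citet{Zhang} for a recent use of such comparisons. For a single selection from exponential rewards, exponentiating the value leads to the map $x\mapsto xe^{1/x}$, as in \citet[Appendix~A.11]{Kim}. Lemma~\ref{lem:x} below gives an explicit supersolution for this map. Lemma~\ref{lem:uniform} is a classical property of selection sampling \citep[Section~3.4.2, Algorithm~S]{Knuth}.

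\subsection{Main Contributions and Insights}
\begin{enumerate}
\item \textbf{Reduction to One Dimension:} For exponential and Pareto valuations, two one-line computations reduce the analysis of the discrete-time, multi-unit problem to scalar recursions that do not involve the remaining inventory.

\item \textbf{The Exact Order under Exponential Valuations:} For mean-one exponential valuations we compute the revenue of DROP exactly and bound its gap by $eK^2/N$. This implies the main theorem of \citet{Ekbatani} in full. The gap is also at least $K/(eN)$, so that theorem fails at $\alpha=1$.

\item \textbf{An Explicit Bound under Pareto Valuations:} For shape $\beta>1$ and fixed $K$, the gap of TA-DROP is $O(N^{1/\beta-1}\log N)$. This implies Theorem~3 of \citet{Ekbatani} in full.
\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the model and treats bounded valuations. Section~\ref{sec:exp} contains the main theorem, and Section~\ref{sec:pareto} its Pareto counterpart. The key computations appear in the text, and the inductions are written out in Appendix~\ref{sec:proofs}. The upper bound in the main theorem needs only Propositions~\ref{prop:D} and~\ref{prop:V}, Lemma~\ref{lem:x} and Stirling's inequality.

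\section{Preliminaries}\label{sec:model}
The seller starts with $K\ge1$ units and faces $N\ge K$ customers. Their valuations are nonnegative and i.i.d.\ with a known continuous CDF $F$. Each customer in turn is offered a price $p\ge0$ and buys one unit with probability $1-F(p)$. The state $(k,n)$ records the numbers of units and customers that remain.

Suppose that holding $k$ units after the current customer is worth $w(k)$, and write $\Delta w(k)=w(k)-w(k-1)$. For $k\ge1$, offering the price $p$ is then worth
\begin{equation}\label{eq:T}
\begin{aligned}
 T_pw(k)&=F(p)\,w(k)+(1-F(p))\bigl(w(k-1)+p\bigr)\\
 &=w(k)+(1-F(p))\bigl(p-\Delta w(k)\bigr).
\end{aligned}
\end{equation}
The first line shows that $T_p$ is \emph{monotone}: raising $w(k)$ or $w(k-1)$ cannot lower $T_pw(k)$. The optimal online revenue satisfies
\begin{equation}\tag{Bellman equation}
 V(k,n)=\sup_{p\ge0}\;\bigl[T_pV(\cdot,n-1)\bigr](k),\qquad V(0,\cdot)=V(\cdot,0)=0.
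\end{equation}

\begin{definition}
For $x\in(0,1]$, let $\bar q_F(x)$ be the least $p\ge0$ with $1-F(p)=x$. In a state with $1\le k\le n$, DROP posts the price $\bar q_F(k/n)$.
\end{definition}
When $k=n$, DROP gives every remaining unit away at price zero. Its expected revenue therefore satisfies $D(0,n)=D(n,n)=0$ and, for $0<k<n$,
\begin{equation}\tag{DROP recursion}
 D(k,n)=\bigl[T_{\bar q_F(k/n)}D(\cdot,n-1)\bigr](k).
\end{equation}
Since DROP is an online policy, $D\le V$. Throughout, logarithms are natural and $H_n=\sum_{i=1}^n1/i$, with $H_0=0$.

The bounded case follows from one simple property of DROP.

\begin{lemma}\label{lem:uniform}
If DROP starts in a state $(k,n)$ with $k\le n$, each of the $n$ customers buys with probability $k/n$.
\end{lemma}

\begin{theorem}\label{thm:bounded}
If the valuations are bounded, then $V(K,N)-D(K,N)\to0$ as $N\to\infty$ with $K$ fixed.
\end{theorem}
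This is Theorem~1 of \citet{Ekbatani}. To prove it, let $\bar p$ be the top of the support of $F$. A customer who buys when $m\ge K$ customers remain pays at least $\bar q_F(K/m)$. Lemma~\ref{lem:uniform} thus gives
\[
 \frac KN\sum_{m=K}^N\bar q_F(K/m)\le D(K,N)\le V(K,N)\le K\bar p .
\]
Since $\bar q_F(K/m)\to\bar p$ as $m\to\infty$, the left side tends to $K\bar p$. \qed

\section{Asymptotic Optimality under Exponential Demand}\label{sec:exp}
In this section $F(p)=1-e^{-p}$. For an exponential distribution with another mean, all prices and revenues are multiplied by that mean.

\begin{theorem}\label{thm:exp}
For exponential valuations with mean one and all $N\ge K\ge1$,
\[
 \frac{K}{eN}\le V(K,N)-D(K,N)\le\frac{eK^2}{N}.
\]
In particular, for fixed $K$, we have $[V(K,N)-D(K,N)]N^\alpha\to0$ if and only if $\alpha<1$.
\end{theorem}

For real $t$, define
\[
 w_t(k)=kt-\log k!,\qquad\text{so that}\qquad \Delta w_t(k)=t-\log k .
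\]
In a state with $1\le k\le n$, DROP posts $p=\log(n/k)$. Substituting this price in \eqref{eq:T} gives
\begin{equation}\label{eq:expD}
 T_{\log(n/k)}w_t(k)=w_t(k)+\frac kn(\log n-t)=w_{t+(\log n-t)/n}(k).
\end{equation}
For an arbitrary price $p\ge0$ and any $k\ge1$, the inequality $y\le e^{y-1}$ at $y=p-\Delta w_t(k)$ gives
\begin{equation}\label{eq:expV}
 T_pw_t(k)\le w_t(k)+ke^{-1-t}=w_{t+e^{-1-t}}(k).
\end{equation}
In both lines, the new parameter does not depend on $k$. Iterating them yields the next two propositions.

\begin{proposition}\label{prop:D}
For exponential valuations with mean one, $n\ge1$ and $0\le k\le n$,
\[
 D(k,n)=\frac kn\log n!-\log k!.
\]
\end{proposition}

The bound on $V$ is expressed through a slightly enlarged market size,
\begin{equation}\label{eq:x}
 x_n=n+eK+\tfrac12H_n\qquad(n\ge0).
\end{equation}
The term $eK$ takes care of the boundary condition at $n=0$, and the term $\frac12H_n$ accounts for time being discrete.

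\begin{proposition}\label{prop:V}
For exponential valuations with mean one, $n\ge0$ and $0\le k\le K$,
\[
 V(k,n)\le k(\log x_n-1)-\log k!.
\]
\end{proposition}

\noindent\emph{Proof of Theorem~\ref{thm:exp}.}
We subtract the two propositions and apply Stirling's inequality $N!\ge\sqrt{2\pi N}\,(N/e)^N$, which holds for all $N\ge1$ \citep{Robbins}. Together with $\log(1+y)\le y$, this gives
\[
 \frac{V(K,N)-D(K,N)}{K}\le\log x_N-1-\frac{\log N!}{N}
 \le\log\frac{x_N}{N}-\frac{\log(2\pi N)}{2N}
 \le\frac{eK}{N}+\frac{H_N-\log(2\pi N)}{2N}.
\]
The last term is negative because $H_N\le1+\log N$. This proves the upper bound.

For the lower bound, Lemma~\ref{lem:uniform} shows that DROP reaches the state $(1,1)$ with probability $K/N$. It earns nothing there, whereas the price $1$ would earn $1/e$ in expectation. Changing this one price gives an online policy with revenue $D(K,N)+K/(eN)$. \qed

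\begin{remark}
For fixed $K$, Proposition~\ref{prop:D}, Theorem~\ref{thm:exp} and Stirling's formula show that $D(K,N)$ and $V(K,N)$ are both
\[
 K\log N-K-\log K!+\frac{K\log N}{2N}+O(1/N).
\]
This also recovers the separate limits in Propositions~3 and~4 of \citet{Ekbatani}, with their rates.
\end{remark}

\section{Tail-Aware Pricing under Pareto Demand}\label{sec:pareto}
Now let $F(p)=1-p^{-\beta}$ for $p\ge1$, where $\beta>1$. As before, another scale parameter only multiplies prices and revenues by a constant. Put $\gamma=1/\beta$ and $\theta=1-\gamma$.

Set $C_0=0$, and for $k\ge1$ let $C_k$ be the positive solution of $C_k-\theta C_k^{1/(1-\beta)}=C_{k-1}$. This solution exists and is unique, because the left side increases from $-\infty$ to $\infty$ as $C_k$ ranges over $(0,\infty)$. In terms of $a_k=C_k^{1/\theta}$, the definition reads
\begin{equation}\label{eq:C}
 C_k=a_k^\theta,\qquad C_k-C_{k-1}=\theta a_k^{-\gamma}.
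\end{equation}
Concavity of $a\mapsto a^\theta$ gives $C_k-C_{k-1}\ge\theta a_k^{-\gamma}(a_k-a_{k-1})$. Hence $a_k-a_{k-1}\le1$, and so $a_k\le k$.

\begin{definition}
In a state with $k,n\ge1$, TA-DROP posts the price $C_k^{1/(1-\beta)}n^{1/\beta}=(n/a_k)^\gamma$. We write $D_{TA}(k,n)$ for its expected revenue.
\end{definition}
For $n\ge k$ this price is at least $1$ and sells with probability $a_k/n$. About the last $K$ customers, we will use only that they yield nonnegative revenue.

\begin{theorem}\label{thm:pareto}
For Pareto valuations with scale one and shape $\beta>1$, and all $N\ge K\ge1$,
\[
 0\le V(K,N)-D_{TA}(K,N)\le C_K\,(4K+H_N)\,N^{1/\beta-1}.
\]
In particular, for fixed $K$, we have $[V(K,N)-D_{TA}(K,N)]N^\alpha\to0$ for every $\alpha<1-1/\beta$.
\end{theorem}

This time we use the family $u_t(k)=C_kt$, for which $\Delta u_t(k)=\theta a_k^{-\gamma}t$. For $1\le k\le n$, substituting the TA-DROP price in \eqref{eq:T} gives
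\begin{equation}\label{eq:parD}
 T_{(n/a_k)^\gamma}u_t(k)=C_kt+\frac{a_k}{n}\,a_k^{-\gamma}(n^\gamma-\theta t)
 =C_k\Bigl[\Bigl(1-\frac\theta n\Bigr)t+n^{-\theta}\Bigr].
\end{equation}
To bound the value of an arbitrary price, let $t>0$ and $r=a_k^{-\gamma}t$. The function $p^{-\beta}(p-\theta r)$ has derivative $(\beta-1)p^{-\beta-1}(r-p)$, so its maximum over $p>0$ is $\gamma r^{1-\beta}=\gamma C_kt^{1-\beta}$. A price below $1$ does no better than the price $1$, which also sells with certainty. Hence, for all $p\ge0$ and $k\ge1$,
\begin{equation}\label{eq:parV}
 T_pu_t(k)\le C_k\bigl(t+\gamma t^{1-\beta}\bigr).
\end{equation}
Once more the new parameters do not depend on $k$, and we can iterate.

\begin{proposition}\label{prop:parD}
For Pareto valuations with scale one and shape $\beta>1$, and for $0\le k\le K\le n$,
\[
 D_{TA}(k,n)\ge C_k\,(n-K)\,n^{-\theta}.
\]
\end{proposition}

\begin{proposition}\label{prop:parV}
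For the same valuations, $n\ge0$ and $0\le k\le K$, with $x_n$ as in \eqref{eq:x},
\[
 V(k,n)\le C_k\,x_n^\gamma .
\]
\end{proposition}

\noindent\emph{Proof of Theorem~\ref{thm:pareto}.}
By concavity, $x_N^\gamma\le N^\gamma+\gamma N^{-\theta}(x_N-N)$. The two propositions therefore give
\[
 C_K\bigl(N^\gamma-KN^{-\theta}\bigr)\le D_{TA}(K,N)\le V(K,N)
 \le C_K\bigl(N^\gamma+\gamma(eK+\tfrac12H_N)N^{-\theta}\bigr).
\]
Subtract the outer terms and use $\gamma<1$ and $1+e<4$. \qed

\medskip
For fixed $K$, this chain also places each revenue within $O(N^{-\theta}\log N)$ of $C_KN^{1/\beta}$. That recovers Propositions~6 and~7 of \citet{Ekbatani}.

\section{Conclusion}
Under exponential and Pareto valuations, the guarantees for DROP and TA-DROP follow from scalar recursions, once the dependence on inventory is written in the right form. This shortens the proofs and gives explicit bounds for all $N\ge K$.

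The bounds also say something about growing inventories. Under exponential valuations, the gap of DROP vanishes whenever $K=o(\sqrt N)$. It stays bounded away from zero when $K$ is proportional to $N$, the regime asked about in the conclusion of \citet{Ekbatani}. Our lower bound relies on the zero price offered to the last customer, so it does not apply to the variant DROP* of that paper, which imposes a price floor. We have not determined the exact dependence of the gap on $K$, and we do not claim that the logarithm in Theorem~\ref{thm:pareto} is necessary.

\begin{thebibliography}{11}

\bibitem[Abdallah and Reed(2025)]{AR25}
Tarek Abdallah and Josh Reed.
\newblock Dynamic pricing in the large market regime.
\newblock SSRN 5223633, 2025.

\bibitem[Abdallah and Reed(2026)]{AR26}
Tarek Abdallah and Josh Reed.
\newblock Regime-dependent approximations for the single-item dynamic pricing problem.
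\newblock \emph{Operations Research}, 74(3):1388--1407, 2026.

\bibitem[Ekbatani(2026)]{Ekbatani}
Farbod Ekbatani.
\newblock Dynamic run-out pricing for perishable goods.
\newblock arXiv:2610.17416, 2026.

\bibitem[Gallego and van Ryzin(1994)]{GvR}
Guillermo Gallego and Garrett van Ryzin.
\newblock Optimal dynamic pricing of inventories with stochastic demand over finite horizons.
\newblock \emph{Management Science}, 40(8):999--1020, 1994.

\bibitem[Kim et~al.(2026)]{Kim}
Jung-hun Kim, Anna Grebennikova, and Vianney Perchet.
\newblock Asymptotically optimal learning for parametric prophet inequalities.
\newblock arXiv:2606.26893, 2026.

\bibitem[Knuth(1997)]{Knuth}
Donald~E. Knuth.
\newblock \emph{The Art of Computer Programming, Volume 2: Seminumerical Algorithms}.
\newblock Addison-Wesley, third edition, 1997.

\bibitem[Kong and Murthy(2026)]{KM}
Jieming Kong and Karthyek Murthy.
\newblock Multiunit i.i.d.\ prophet inequalities via extreme value asymptotics.
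\newblock arXiv:2602.18756, 2026.

\bibitem[McAfee and te~Velde(2008)]{McAfee}
R.~Preston McAfee and Vera te~Velde.
\newblock Dynamic pricing with constant demand elasticity.
\newblock \emph{Production and Operations Management}, 17(4):432--438, 2008.

\bibitem[Robbins(1955)]{Robbins}
Herbert Robbins.
\newblock A remark on Stirling's formula.
\newblock \emph{American Mathematical Monthly}, 62(1):26--29, 1955.

\bibitem[Wang and Wang(2022)]{WW}
Yining Wang and He~Wang.
\newblock Constant regret resolving heuristics for price-based revenue management.
\newblock \emph{Operations Research}, 70(6):3538--3557, 2022.

\bibitem[Zhang(2026)]{Zhang}
Jiawei Zhang.
\newblock Tight lower bounds for the multi-secretary problem via Bellman certificates.
\newblock arXiv:2607.02150, 2026.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}
Both upper bounds on $V$ use the following property of the sequence $x_n=n+eK+\frac12H_n$.

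\begin{lemma}\label{lem:x}
For every $n\ge0$, we have $\log x_{n+1}\ge\log x_n+1/x_n$.
\end{lemma}
\begin{proof}
Let $\delta=x_{n+1}-x_n=\frac{2n+3}{2n+2}$. Since $1/y$ is convex,
\[
 \log x_{n+1}-\log x_n=\int_{x_n}^{x_n+\delta}\frac{dy}{y}\ge\frac{\delta}{x_n+\delta/2}.
\]
The right side is at least $1/x_n$ exactly when $(\delta-1)x_n\ge\delta/2$, that is, when $x_n\ge n+\frac32$. This holds because $eK>\frac32$. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:model}}

\noindent\emph{Proof of Lemma~\ref{lem:uniform}.}
We use induction on $n$. The claim is clear if $k=0$ or $k=n$, which covers $n=1$. If $0<k<n$, the first customer buys with probability $k/n$ by definition. By the induction hypothesis, each later customer buys with probability
\[
 \Bigl(1-\frac kn\Bigr)\frac{k}{n-1}+\frac kn\cdot\frac{k-1}{n-1}=\frac kn,
\]
as required. \qed

\subsection{Proofs of Section~\ref{sec:exp}}

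\noindent\emph{Proof of Proposition~\ref{prop:D}.}
Let $d_n=(\log n!)/n$, so that $d_n=d_{n-1}+(\log n-d_{n-1})/n$ for $n\ge2$. We show by induction on $n$ that $D(k,n)=w_{d_n}(k)$ for $0\le k\le n$. Both sides vanish if $k=0$ or $k=n$, which covers $n=1$. If $0<k<n$, the induction hypothesis applies to both $(k,n-1)$ and $(k-1,n-1)$. The DROP recursion and \eqref{eq:expD} then give $D(k,n)=T_{\log(n/k)}w_{d_{n-1}}(k)=w_{d_n}(k)$. \qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:V}.}
Let $t_n=\log x_n-1$. Lemma~\ref{lem:x} says that $t_n+e^{-1-t_n}\le t_{n+1}$. We show by induction on $n$ that $V(k,n)\le w_{t_n}(k)$ for $0\le k\le K$. Both sides vanish if $k=0$. For $n=0$ we have $w_{t_0}(k)=\log(K^k/k!)\ge0=V(k,0)$. For the inductive step with $1\le k\le K$, the monotonicity of $T_p$ and \eqref{eq:expV} give
\[
 V(k,n+1)\le\sup_{p\ge0}T_pw_{t_n}(k)\le w_{t_n+e^{-1-t_n}}(k)\le w_{t_{n+1}}(k),
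\]
since $w_t(k)$ increases with $t$. \qed

\subsection{Proofs of Section~\ref{sec:pareto}}

\noindent\emph{Proof of Proposition~\ref{prop:parD}.}
Let $s_n=(n-K)n^{-\theta}$. We show by induction on $n\ge K$ that $D_{TA}(k,n)\ge C_ks_n$ for $0\le k\le K$. If $n=K$ or $k=0$, the right side is zero and the claim holds. Otherwise $1\le k\le K<n$, and monotonicity and \eqref{eq:parD} give
\[
 D_{TA}(k,n)\ge C_k\Bigl[\Bigl(1-\frac\theta n\Bigr)s_{n-1}+n^{-\theta}\Bigr]
 \ge C_k\Bigl[\Bigl(\frac{n-1}{n}\Bigr)^{\theta}s_{n-1}+n^{-\theta}\Bigr]=C_ks_n .
\]
The second step uses $s_{n-1}\ge0$ and Bernoulli's inequality $(1-1/n)^\theta\le1-\theta/n$. \qed

\medskip
\noindent\emph{Proof of Proposition~\ref{prop:parV}.}
We use induction on $n$. If $n=0$ or $k=0$, then $V(k,n)=0$ and the claim holds. For the inductive step with $1\le k\le K$, monotonicity and \eqref{eq:parV} with $t=x_n^\gamma$ give
\[
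 V(k,n+1)\le C_kx_n^\gamma\Bigl(1+\frac\gamma{x_n}\Bigr)\le C_k\bigl(x_ne^{1/x_n}\bigr)^\gamma\le C_kx_{n+1}^\gamma ,
\]
where the last step is Lemma~\ref{lem:x}. \qed

\end{document}
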